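# A Dichotomy for Learning POMDPs with Multiple Observations in Hindsight

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many observations per step are needed to learn partially observable Markov decision processes (POMDPs) with a given sensor, when additional observations of the visited states arrive after each episode. Fix a state space, a sensor with finitely many outputs, and a regularity class for the transitions, such as Lipschitz, smooth or unrestricted. We identify an explicit threshold $k^*$. With fewer than $k^*$ observations per step, learning takes a number of episodes exponential in the horizon. With more than $k^*$, or with exactly $k^*$ if the sensor is noisy, both the number of episodes and the *running time* are polynomial in the horizon and the inverse accuracy. The algorithm needs no bound on the number of states or on the rank, no model class, and no oracle. The threshold is finite exactly when the sensor satisfies a general form of distinguishability. Its worst-case value is $\Theta(O/\alpha)$ for $O$ outputs and separation $\alpha$.

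## 1 Introduction

Learning a POMDP can take exponentially many episodes, because the observations may give no sign that the agent is making progress [3]. One way around this is to assume that the observation distribution determines the distribution of the latent state [4, 5]. That assumption fails for every sensor with fewer outputs than states. Another way is to provide richer feedback during training. Lee et al. [2] reveal the latent states after each episode. Guo et al. [1] reveal only further observations emitted from those states, $k$ per step in total.

Guo et al. show that finite POMDPs with pairwise separated emission distributions are learnable once $k$ is large enough to identify the state. They raise three questions. What is the minimal structure needed under this feedback? What should distinguishability mean for infinitely many states? Can learning be computationally efficient?

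We answer these questions for sensors with finitely many outputs, measuring efficiency in the horizon $H$ and the accuracy $\varepsilon$. Our contributions are the following.

- We prove a **dichotomy** (Section 3). For every noisy sensor, every regularity class and every $k$, either the corresponding POMDPs are learnable in polynomial time, or they require exponentially many episodes. A one-step variational quantity decides which case holds. For sensors that are not noisy, this settles every $k$ except possibly one.

- We introduce **$k$-MO-detectable POMDPs** and learn them in polynomial time on arbitrary state spaces (Section 4). The deployed policy sees one observation per step, and its filter need not forget the past. The proof therefore combines forgetting for the hindsight filter with a collapse of the online beliefs to bounded dimension.

- We extend **distinguishability** to arbitrary state spaces and prove that it is necessary and sufficient for some finite $k$ to work (Section 5). The worst-case threshold is $\Theta(O/\alpha)$. For small $\alpha$ this is below the order $1/\alpha^2$ that may be needed to tell two given states apart.

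The degree of our polynomial depends on the sensor, the regularity class, $k$ and the number of actions, and it is large. For finite distinguishable POMDPs, the oracle-based sample bounds of [1] depend much more mildly on these parameters.

### 1.1 Related Work

**Sample-efficient learning of POMDPs.** Guarantees for revealing POMDPs and predictive state representations scale with the number of states, or with a rank and the size of a model class [4–7]. The same is true of the hindsight results [1, 2]. Our lower bound is the combination lock of [3], with its states replaced by mixtures that have matching moments. This device is used for latent MDPs in [14].

**Efficient algorithms and filter stability.** The closest algorithmic work is by Golowich, Moitra and Rohatgi [8, 9]. They prove belief contraction for finite observable POMDPs and learn them in quasi-polynomial time. We borrow their plan of fitting a short-memory model to data from a growing collection of policies. Short-memory approximations under mixing appear in [11, 12]. Dobson, Jog and Shiu [10] plan in quasi-polynomial time without filter stability, given a known finite model whose state can be guessed from one observation with constant probability. The term *detectability* comes from linear systems theory. Van Handel [13] connected it to the stability of finite-state nonlinear filters.

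**Techniques.** We use the explore-or-exploit argument of [15], a coverage potential in the spirit of [16], planning on a net of beliefs [17], and the splitting construction of [19]. Our volume functional is related to Lewis's change of density [18]. Using volumes to bound the number of slowly contracting directions is familiar from multiplicative ergodic theory [20]. The advantage of polynomial approximation over testing in Section 5 parallels the estimation of mixing distributions in [22].

## 2 Preliminaries

**Notations.** We write $\|v\|$ for the total variation norm of a measure, which is the $\ell_1$ norm for a vector. We set $\mathrm{TV}(\mu,\mu')=\|\mu-\mu'\|/2$ and $\mu f=\int f\,d\mu$. The minimum of two measures is $\mu\wedge\mu'$, and $v_+$ is the positive part of $v$. Markov kernels act on measures from the left. The Euclidean norm is $|\cdot|$, and $\lesssim$ hides absolute constants.

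**POMDPs.** The state space $\mathcal S$ is any standard Borel space. The observation set $\mathcal O$ and action set $\mathcal A$ are finite, with sizes $O,A\ge2$. An episode has $H\ge2$ steps and starts from $s_1\sim d_0$. At step $h$ the agent sees $o_h\sim\mathbb O_h(\cdot|s_h)$, earns $r_h(o_h)\in[0,1]$, and chooses $a_h$. Then $s_{h+1}\sim\mathbb T_h(\cdot|s_h,a_h)$. The rewards are known, while $d_0$, $\mathbb O_h$ and $\mathbb T_h$ are not. We abbreviate $\mathbb T_h(\cdot|\cdot,a)$ to $\mathbb T_{h,a}$.

**Feedback.** Under $k$-multiple-observation ($k$-MO) feedback [1], the learner receives $k-1$ further independent draws from each $\mathbb O_h(\cdot|s_h)$ once the episode is over. Standard feedback is the case $k=1$. The law of all $k$ observations when $s_h\sim\mu$ is
$$\mathbb O_h^{\otimes k}\mu=\int\mathbb O_h(\cdot|s)^{\otimes k}\mu(ds).$$

**Learning goal.** A policy chooses $a_h$ from the online history $(o_1,a_1,\dots,o_h)$. It is $\varepsilon$-optimal if its expected total reward is within $\varepsilon$ of the best policy's. A class is *efficiently learnable* if, for all $H$ and all $\varepsilon,\delta\in(0,1)$, an algorithm finds an $\varepsilon$-optimal policy with probability $1-\delta$ using at most $(H/\varepsilon)^c\log(2/\delta)$ episodes and arithmetic operations. The exponent $c$ may depend on the class, $k$ and $A$.

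## 3 The Observation Threshold of a Sensor

A *sensor* is a Markov kernel $\mathbb O$ from $\mathcal S$ to $\mathcal O$. It is *noisy* if $\inf_s\mathbb O(o|s)>0$ for at least one output $o$. Any fixed positive dropout probability makes a sensor noisy.

**Definition 1 (Regularity class).** A regularity class is a nonempty set $\mathcal F$ of measurable functions $f:\mathcal S\to[0,1]$ such that $pf+q(1-f)\in\mathcal F$ for all $f\in\mathcal F$ and $p,q\in[0,1]$. The class $\mathcal P(\mathbb O,\mathcal F)$ consists of all POMDPs with $\mathbb O_h=\mathbb O$ in which $s\mapsto\mathbb T_h(B|s,a)$ belongs to $\mathcal F$ for all $h$, $a$ and measurable $B$.

Taking all measurable functions leaves the transitions unrestricted. Taking the $\lambda$-Lipschitz functions gives the transitions that are $\lambda$-Lipschitz in total variation. Bounds on higher derivatives or on polynomial degree also define regularity classes.

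**Definition 2 (Observation threshold).** For $k\ge1$, let
$$\Gamma_k=\inf_{f,\mu,\mu'}\Big\{\mathrm{TV}(\mathbb O^{\otimes k}\mu,\mathbb O^{\otimes k}\mu')+1-(\mu f-\mu'f)\Big\},$$
where $f\in\mathcal F$ and $\mu,\mu'$ are probability measures on $\mathcal S$. Let $k^*=\min\{k\ge1:\Gamma_k>0\}$, with $\min\emptyset=\infty$.

The sequence $\Gamma_k\in[0,1]$ is nondecreasing. It vanishes when a bit can be encoded in the state so that one transition reads it almost perfectly while $k$ observations reveal almost nothing. Our main result says that this is the only obstruction to learning, whether statistical or computational.

**Theorem 3 (Dichotomy).** *Let $\mathbb O$ be a non-constant sensor and $\mathcal F$ a regularity class. The following hold for $\mathcal P(\mathbb O,\mathcal F)$ under $k$-MO feedback.*

*(a) If $k<k^*$, every learner that finds an $\varepsilon_0$-optimal policy with probability $2/3$ needs at least $A^{H-1}/4-1$ episodes in the worst case. Here $\varepsilon_0>0$ depends only on $\mathbb O$.*

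*(b) If $k>k^*$, or if $k=k^*$ and $\mathbb O$ is noisy, the class is efficiently learnable.*

The lower bound holds even when the sensor is known, whereas the algorithm does not need to know it. Part (a) is proved in Appendix B. Part (b) follows from Proposition 5 and Theorem 6 below.

## 4 $k$-MO-Detectable POMDPs

### 4.1 Definition

For a rule $\mathbf a:\mathcal O\to\mathcal A$, let $\mathbb K_h^{\mathbf a}\mu$ be the law of $(o_h,s_{h+1})$ when $s_h\sim\mu$ and $a_h=\mathbf a(o_h)$.

**Definition 4 (MO-detectable POMDP).** For $\gamma\in(0,1]$, a POMDP is $(\gamma,k)$-MO-detectable if, for all $h<H$, rules $\mathbf a$ and probability measures $\mu,\mu'$,
$$\mathrm{TV}(\mathbb K_h^{\mathbf a}\mu,\mathbb K_h^{\mathbf a}\mu')\le1-\gamma+\mathrm{TV}(\mathbb O_h^{\otimes k}\mu,\mathbb O_h^{\otimes k}\mu').\tag{1}$$

Thus two beliefs that look alike in hindsight must have overlapping futures. The following is proved in Appendix C.1.

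**Proposition 5 (Sources of detectability).**

*(i) Suppose $\|\mathbb O_h^{\otimes k}(\mu-\mu')\|\ge\gamma\|\mu-\mu'\|$ for all $h,\mu,\mu'$. Then (1) holds. This covers the $(\gamma,k)$-MO-revealing POMDPs of [1].*

*(ii) For $k\ge2$, every member of $\mathcal P(\mathbb O,\mathcal F)$ satisfies (1) with $\gamma=\Gamma_{k-1}/3$.*

*(iii) If some output has probability at least $\kappa$ in every state, every member satisfies (1) with $\gamma=\kappa\Gamma_k$.*

### 4.2 Algorithm and Guarantee

**The block model.** Independently at each step, the algorithm replaces the hindsight observations by a blank with probability $1/2$. The *symbol* $y_h$ consists of $o_h$ and what remains. It takes $Y=O^k+O$ values. A *record* is a sequence of pairs $(y,a)$, and its *online part* keeps only the pairs $(o,a)$.

Divide the episode into $J=\lceil H/L\rceil$ blocks of length $L=\ell+m$, padding with dummy steps. The *tail* $u_j$ of block $j$ is the record of its last $m$ steps, and $u_0$ is empty. A *block model* has one *row* for each $j$ and each value of $u_{j-1}$. The row gives the law of each symbol of block $j$ given the earlier symbols and actions in that block.

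The algorithm keeps a pool of $t$ policies. It estimates the probability $q_j(u)$ of seeing the symbols of $u$ when a random member of the pool is run up to the tail of block $j$ and the actions of $u$ are then played. Let $x_j$ be the record preceding that tail. Let $\widehat P(u_j|x_j)$ be the product of the model's next-symbol probabilities along the tail. A block $j<J$ is *surprising* if
$$\widehat P(u_j|x_j)>\frac t\eta\big(\widehat q_j(u_j)+\xi\big).\tag{2}$$

**Algorithm 1 (Exploration by surprise).** The parameters are set in Appendix C.2. Start with one arbitrary deterministic policy in the pool. For $t=1,\dots,T$:

1. Estimate $\widehat q$ and a block model by running policies from the pool, followed by uniform actions (Lemma C.4).
2. Plan in the model to maximize the expected number of surprising blocks (Lemma C.5). This gives a policy $\pi$ and a value estimate $\widetilde V$.
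3. If $\widetilde V>5H^2\eta$, add $\pi$ to the pool. Otherwise, plan in the model for the actual rewards and return that policy.

**Theorem 6 (Learning detectable POMDPs).** *Given $\gamma$ and $k$, Algorithm 1 returns an $\varepsilon$-optimal policy for any $(\gamma,k)$-MO-detectable POMDP with probability at least $1-\delta$. It uses at most $(H/\varepsilon)^c\log(2/\delta)$ episodes and arithmetic operations, where*
$$c\lesssim O^{4k}\gamma^{-5}\log^3(O^kA).$$

**Proof by volume contraction.** The proof, in Appendix C, uses three time scales. Each is logarithmic in $H/\varepsilon$ and is chosen after the previous one.

- Over $\ell_0$ steps, nearly all belief mass falls below a fixed measure of polynomial total mass. This mass replaces the number of states and bounds the number of rounds.
- Over $m$ steps, filters that see the hindsight symbols forget their priors. This makes the block model accurate until a surprise occurs.
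- Over $\ell$ steps, beliefs that see only the online observations approach a subspace of dimension $O^k$ determined by those observations and the actions. This makes planning efficient.

The last two facts come from the decay of a single volume functional, applied in dimensions $2$ and $O^k+1$.

## 5 Distinguishable POMDPs on General State Spaces

### 5.1 Definition

Infinitely many distributions on a finite set cannot be uniformly separated. It turns out to be enough to separate those pairs of states that a transition could tell apart almost perfectly.

**Definition 7 (Distinguishability).** For $\alpha\in(0,1]$, the pair $(\mathbb O,\mathcal F)$ is $\alpha$-distinguishable if there is $c_0\in(0,1]$ such that, for all $s,s'\in\mathcal S$ and $f\in\mathcal F$,
$$\|\mathbb O(\cdot|s)-\mathbb O(\cdot|s')\|<\alpha\quad\Longrightarrow\quad|f(s)-f(s')|\le1-c_0.$$

For unrestricted transitions this is the definition in [1]. In general, states with identical emissions may have very different transitions, provided these overlap.

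### 5.2 The Number of Observations

The proofs for this section are in Appendix D.

**Theorem 8 (Distinguishability is the minimal assumption).**

*(a) $k^*<\infty$ if and only if $(\mathbb O,\mathcal F)$ is $\alpha$-distinguishable for some $\alpha>0$.*

*(b) Every $\alpha$-distinguishable pair has $k^*\lesssim O/\alpha$, regardless of $c_0$.*

*(c) For all $O\ge2$ and $\alpha\le1/12$, some $\alpha$-distinguishable pair has $k^*>(O-1)/(12\alpha)$.*

In one dimension the threshold can be computed exactly.

**Proposition 9 (Binary sensors).** *Let $\mathcal S=[0,1]$, $\mathcal O=\{0,1\}$ and $\mathbb O(1|s)=p(s)$, where $p:[0,1]\to(0,1)$ is continuous and strictly increasing. Let $\mathcal F$ be the $\lambda$-Lipschitz functions into $[0,1]$, with $\lambda\ge1$. Then $k^*=\lfloor\lambda\rfloor$.*

These sensors are noisy. Hence $\lfloor\lambda\rfloor$ observations per step permit learning in polynomial time, and any smaller number forces exponentially many episodes.

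## 6 Conclusion

For a noisy sensor with finitely many outputs, multiple observations make learning efficient exactly when they prevent the dynamics from carrying an invisible bit. Three questions remain open: the best exponent in Theorem 6, the case $k=k^*$ for sensors that are not noisy, and the analogous dichotomy for infinite observation spaces.

## Appendix A. Technical Lemmas

**Lemma A.1.** *For nonnegative vectors $a\neq0$ and $b$,*
$$\|a\|\cdot\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|,$$
*where $b/\|b\|$ may be any probability vector if $b=0$.*

*Proof.* The left side is at most $\|a-b\|+\big|\|a\|-\|b\|\big|$. ∎

**Lemma A.2.** *Let $g\in[0,1]$. Suppose Markov kernels $K,E$ satisfy $\mathrm{TV}(K\mu,K\mu')\le1-g+\mathrm{TV}(E\mu,E\mu')$ for all probability measures $\mu,\mu'$. Then every finite real or complex measure $v$ satisfies*
$$\|Kv\|\le(1-g)\|v\|+3\|Ev\|.$$

*Proof.* For real $v$, after a possible change of sign, write $v=p\mu-q\mu'$ with $p\ge q\ge0$ and $p+q=\|v\|$. Then
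$$\|Kv\|\le2q(1-g)+q\|E(\mu-\mu')\|+(p-q).$$
Now use $2q\le\|v\|$, $\ q\|E(\mu-\mu')\|\le\|Ev\|+(p-q)$, and $p-q\le\|Ev\|$.

For complex $v$, apply the real case to $\mathrm{Re}(e^{i\varphi}v)$ and average over $\varphi$. Each norm averages to $2/\pi$ times the corresponding complex norm. ∎

Regard a tuple $X=(v_1,\dots,v_d)$ of signed measures as an $\mathbb R^d$-valued measure. Let $\|X\|$ be its total variation with respect to the Euclidean norm. Define the *volume*
$$\Phi(X)=\inf_{\det G=1}\|GX\|.$$

**Lemma A.3.**

*(i) For probability measures $b,b'$ and $p,p'\ge0$, we have $\Phi(pb,p'b')\ge2\sqrt{pp'\,\mathrm{TV}(b,b')}$.*

*(ii) Any signed measures $v_1,\dots,v_n$ all lie within distance $\max_{i_1,\dots,i_d}\Phi(v_{i_1},\dots,v_{i_d})$ of one subspace of dimension at most $d-1$.*

*Proof.* (i) Let $X=(pb,p'b')$. For any set $B$ and any $G$ of determinant one,
$$pp'\,|b(B)-b'(B)|=\big|\det\big(GX(B),GX(B^c)\big)\big|\le|GX(B)|\,|GX(B^c)|\le\|GX\|^2/4.$$

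(ii) Choose $v_{i_1},\dots,v_{i_d}$ greedily, each as far as possible from the span of its predecessors. Call the distances $\Delta_1\ge\dots\ge\Delta_d$. Every $v_i$ is within $\Delta_d$ of the span of the first $d-1$, so we may assume $\Delta_d>0$.

By Hahn–Banach, there are functionals $\phi_j$ of norm one that vanish on the predecessors of $v_{i_j}$ and satisfy $\phi_j(v_{i_j})=\Delta_j$. Let $X$ be the chosen tuple and apply $\phi_j$ coordinatewise. The vectors $\phi_j(GX)\in\mathbb R^d$ have length at most $\|GX\|$ and determinant $\prod_j\Delta_j$. Hadamard's inequality gives $\Delta_d^d\le\|GX\|^d$. ∎

## Appendix B. Proofs for Section 3

**Proof of Theorem 3(a).** Choose states $s_+,s_-$ with $\Delta=\mathrm{TV}(\mathbb O(\cdot|s_+),\mathbb O(\cdot|s_-))>0$. Let $r_H$ be the indicator of a set whose probability is larger by $\Delta$ under $s_+$. Let all other rewards be zero, and set $\varepsilon_0=\Delta/4$.

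Consider a learner that uses at most $N$ episodes, and put $\tau=\Delta/(100(N+1)H)$. Since $\Gamma_k=0$, there are $f\in\mathcal F$ and $\mu_+,\mu_-$ with
$$\mu_+f\ge1-\tau,\qquad\mu_-f\le\tau,\qquad\mathrm{TV}(\mathbb O^{\otimes k}\mu_+,\mathbb O^{\otimes k}\mu_-)\le\tau.$$

For a password $\theta\in\mathcal A^{H-1}$, set $d_0=\mu_+$ and
$$\mathbb T_h(\cdot|s,a)=\begin{cases}f(s)\mu_++(1-f(s))\mu_-&\text{if }a=\theta_h,\\ \mu_-&\text{otherwise.}\end{cases}$$
At $h=H-1$, replace $\mu_\pm$ by the point masses at $s_\pm$. This POMDP belongs to $\mathcal P(\mathbb O,\mathcal F)$.

Compare it with an ideal environment. There, the observation tuples before step $H$ are independent draws from $\mathbb O^{\otimes k}\mu_+$. The last state is $s_+$ if $\theta$ was played and $s_-$ otherwise.

In the POMDP, label each state by the sign of the component it was drawn from, and implement the transition with a coin of bias $f(s_h)$. Given the past and the current label, the coin differs from the label with probability at most $\tau$. The observation tuple is within $\tau$ of its ideal law. So the two environments can be coupled to fail with probability at most $2H\tau$ per episode.

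The ideal value of a policy is a constant plus $\Delta$ times its probability of playing $\theta$. As $\varepsilon_0+4H\tau\le\Delta/2$, an $\varepsilon_0$-optimal policy plays $\theta$ in the ideal environment with probability at least $1/2$. Run the learner in the ideal environment, then run its output once. The password is played with probability at least $\frac12(\frac23-2NH\tau)\ge\frac14$.

Until $\theta$ is first played, this interaction coincides with one whose last state is always $s_-$. That interaction does not depend on $\theta$. For uniformly random $\theta$, the probability of playing it is therefore at most $(N+1)/A^{H-1}$. Hence $N+1\ge A^{H-1}/4$. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Proposition 5

Write $U$ for the left side of (1) and $W$ for the total variation distance on its right.

(i) With $z=\mathrm{TV}(\mu,\mu')\le1$, we have $U\le z\le1-\gamma+\gamma z\le1-\gamma+W$.

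For the other parts, Definitions 1 and 2 give, for every $i\ge1$,
$$\mathrm{TV}(\mathbb T_{h,a}\mu,\mathbb T_{h,a}\mu')\le1-\Gamma_i+\mathrm{TV}(\mathbb O^{\otimes i}\mu,\mathbb O^{\otimes i}\mu').\tag{3}$$

(ii) Use (3) with $i=k-1$ and $a=\mathbf a(o)$, and apply Lemma A.2 to $v_o(ds)=\mathbb O(o|s)(\mu-\mu')(ds)$. We have $\sum_o\|v_o\|\le2$ and $\sum_o\|\mathbb O^{\otimes(k-1)}v_o\|=2W$. Summing over $o$ gives $U\le1-\Gamma_{k-1}+3W$. Average this with $U\le1$, using weights $1/3$ and $2/3$.

(iii) Let $o$ be the given output. Then $\mathbb K_h^{\mathbf a}\mu\ge\kappa\,\delta_o\otimes\mathbb T_{h,\mathbf a(o)}\mu$, and likewise for $\mu'$. By (3), the two laws have overlap $1-U\ge\kappa(\Gamma_k-W)\ge\kappa\Gamma_k-W$. ∎

### C.2 Notation and Parameters

Fix a $(\gamma,k)$-MO-detectable POMDP. To pad the episode, let all transitions from step $H$ on lead to one fixed state. Let later steps emit a fixed observation and give no reward. The learner can simulate these steps, and (1) holds for them.

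For a symbol $y$ and an action $a$ at step $h$, define
$$K^{y,a}v=\int\Pr(y_h=y\mid s_h=s)\,\mathbb T_h(\cdot|s,a)\,v(ds).$$
Define $K^{o,a}$ in the same way with $\mathbb O_h(o|s)$. For a record or online record $w$, let $K^w$ be the corresponding composition. For a nonnegative measure $b$, set
$$P_b(w)=\|K^wb\|,\qquad b^w=K^wb/P_b(w).$$
We write $w\sim\sigma$ when the actions in $w$ are those chosen by a deterministic policy $\sigma$. Terms of probability zero are omitted from sums.

Let $D=O^k+1$. Choose the following parameters in order:
$$\eta=\frac{\varepsilon}{16H^3},\qquad \zeta=\frac\eta{H^2},\qquad \ell_0=\Big\lceil\frac4\gamma\log\frac2\eta\Big\rceil,\qquad C=\frac{2\ell_0D^2(YA)^{\ell_0}}\eta,$$
$$T=\Big\lfloor\frac C\eta\Big\rfloor+1,\qquad m=\Big\lceil\frac{576}{\gamma^2}\log\frac{11T}{\eta^2}\Big\rceil,\qquad n=(YA)^m,$$
$$\ell=\Big\lceil\frac{128D^2}{\gamma^2}\log\frac{8Dn^D}\zeta\Big\rceil,\qquad L=\ell+m,\qquad \xi=\frac{\eta^2}{32H^2TY^L}.$$

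If $\mathbb O_h^{\otimes k}v=0$, then $v$ has total mass zero, so $v=\frac12\|v\|(\mu-\mu')$ for probability measures $\mu,\mu'$. Thus (1) implies
$$\mathbb O_h^{\otimes k}v=0\quad\Longrightarrow\quad\sum_o\|K^{o,\mathbf a(o)}v\|\le(1-\gamma)\|v\|.\tag{4}$$

### C.3 Three Consequences of Detectability

**Lemma C.1 (Forgetting in hindsight).** *For any beliefs $b,\tilde b$ and deterministic policy $\sigma$, the records $u$ of length $m$ satisfy*
$$\sum_{u\sim\sigma}\sqrt{P_b(u)\,P_{\tilde b}(u)\,\mathrm{TV}(b^u,\tilde b^u)}\le e^{-\gamma^2m/576}.$$

*Proof.* Put $g=\gamma/2$. Fix a step and an action rule $a=\mathbf a(o)$. Let $K$ be the kernel from $s_h$ to $(y_h,s_{h+1})$, and $E$ the kernel to $y_h$. Apply (1) on the blank branch and the bound $\mathrm{TV}\le1$ on the other branch. This gives
$$\mathrm{TV}(K\mu,K\mu')\le1-g+\tfrac12\mathrm{TV}(\mathbb O_h^{\otimes k}\mu,\mathbb O_h^{\otimes k}\mu')\le1-g+\mathrm{TV}(E\mu,E\mu').$$
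So Lemma A.2 applies. We claim that every $\mathbb R^2$-valued measure $X$ satisfies
$$\sum_y\Phi(K^{y,a}X)\le(1-g^2/144)\,\|X\|.\tag{5}$$

Normalize $\|X\|=1$ and identify $\mathbb R^2$ with $\mathbb C$. Write $X(ds)=z(s)\rho(ds)$, where $|z|=1$ and $\rho$ is a probability measure. Draw $s\sim\rho$ and then $(y,s')\sim K(\cdot|s)$. Put $\omega_y=|\mathbb E[z^2\mid y]|$.

*Case 1: $\mathbb E\,\omega_y\le g/6$.* Lemma A.2, applied to $z^2\rho$, gives
$$\mathbb E\,\big|\mathbb E[z^2\mid y,s']\big|\le1-g/2.$$
Every unit complex random variable satisfies $|\mathbb Ez^2|\ge2|\mathbb Ez|^2-1$. To see this, rotate so that $\mathbb Ez\ge0$, and apply Jensen's inequality to $\mathrm{Re}(z^2)=2(\mathrm{Re}\,z)^2-1$. Using this conditionally,
$$\sum_y\|K^{y,a}X\|=\mathbb E\,\big|\mathbb E[z\mid y,s']\big|\le\sqrt{1-g/4}\le1-g/8.$$

*Case 2: $\mathbb E\,\omega_y>g/6$.* Given $y$, the second-moment matrix of $z\in\mathbb R^2$ has eigenvalues $(1\pm\omega_y)/2$. Rescaling its eigendirections gives
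$$\inf_{\det G=1}\mathbb E\big[|Gz|^2\mid y\big]\le\sqrt{1-\omega_y^2}.$$
Transitions do not increase total variation, so $\Phi(K^{y,a}X)\le\Pr(y)(1-\omega_y^2)^{1/4}$. The sum over $y$ is at most $1-\mathbb E[\omega_y^2]/4\le1-g^2/144$.

This proves (5). Its left side is unchanged when $X$ is replaced by $GX$ with $\det G=1$. We may therefore replace $\|X\|$ by $\Phi(X)$ on the right. Iterate along $\sigma$, starting from $\Phi(b,\tilde b)\le2$, and finish with Lemma A.3(i). ∎

**Lemma C.2 (Online beliefs collapse in dimension).** *Let $b_1,\dots,b_n$ be beliefs at the same step. For each online record $w$ of length $\ell$, the measures $K^wb_i$ lie within a distance $\Delta_w$ of one subspace of dimension at most $D-1$, where*
$$\sum_{w\sim\sigma}\Delta_w\le\zeta/8\quad\text{for every deterministic policy }\sigma.$$

*Proof.* We claim that every $\mathbb R^D$-valued measure $X$ and every rule $\mathbf a$ satisfy
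$$\sum_o\Phi(K^{o,\mathbf a(o)}X)\le\Big(1-\frac{\gamma^2}{128D^2}\Big)\|X\|.\tag{6}$$

Again normalize and write $X=z\rho$, now with $z$ a unit vector in $\mathbb R^D$. Since $D>O^k$, there is a unit vector $\theta$ such that $v=\langle\theta,X\rangle$ satisfies $\mathbb O_h^{\otimes k}v=0$. Put $\tau=\mathbb E\langle\theta,z\rangle^2$.

*Case 1: $\tau<1/(8D)$.* Let $G$ multiply $\theta$ by $\sqrt2$ and its orthogonal complement by $2^{-1/(2D-2)}$. Then $\det G=1$, so the left side of (6) is at most $\|GX\|$. Since $2^{-x}\le1-x/2$ on $[0,1]$,
$$\|GX\|^2\le\mathbb E|Gz|^2\le2\tau+2^{-1/(D-1)}\le1-\frac1{4D}.$$

*Case 2: $\tau\ge1/(8D)$.* Let $\bar z=\mathbb E[z\mid o,s']$. By (4),
$$\mathbb E|z-\bar z|\ge\mathbb E|\langle\theta,z\rangle|-\mathbb E|\langle\theta,\bar z\rangle|\ge\gamma\,\mathbb E|\langle\theta,z\rangle|\ge\gamma\tau.$$
Hence $\mathbb E|\bar z|^2=1-\mathbb E|z-\bar z|^2\le1-\gamma^2/(64D^2)$. The left side of (6) is at most $\mathbb E|\bar z|$.

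Taking square roots proves (6) in both cases. As before, replace $\|X\|$ by $\Phi(X)$ and iterate. Let $\Delta_w$ be the largest volume of a $D$-tuple of the measures $K^wb_i$. There are $n^D$ tuples, each of initial volume at most $D$. Thus
$$\sum_{w\sim\sigma}\Delta_w\le Dn^De^{-\gamma^2\ell/(128D^2)}\le\zeta/8.$$
Lemma A.3(ii) supplies the subspaces. ∎

**Lemma C.3 (A common envelope).** *For every $h$ there is a measure $\bar\mu$ of mass at most $C$ with the following property. Let $x$ be the record before step $h$ under any deterministic policy, and let $b_x$ be the law of $s_h$ given $x$. Then $\mathbb E\|(b_x-\bar\mu)_+\|\le\eta$.*

*Proof.* *Step 1.* We show that for each step $i$ and action $a$ there is a measure $\chi_{i,a}$ of mass at most $D^2$ with
$$\|\mathbb T_i(\cdot|s,a)\wedge\chi_{i,a}\|\ge\gamma/4\quad\text{for all }s.$$

Choose states $s^1,s^2,\dots$ for as long as possible so that $Q_j=\mathbb T_i(\cdot|s^j,a)$ has overlap less than $\gamma/4$ with $D\sum_{l<j}Q_l$. If fewer than $D$ states can be chosen, take $\chi_{i,a}=D\sum_lQ_l$.

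Suppose instead that $D$ states are chosen. Let $B_j$ be the set where $Q_j$ has larger density than $D\sum_{l<j}Q_l$. Then $Q_j(B_j)>1-\gamma/4$, and $Q_l(B_j)<\gamma/(4D)$ for $l<j$. The disjoint sets $F_j=B_j\setminus\bigcup_{l>j}B_l$ therefore satisfy $Q_j(F_j)>1-\gamma/2$.

Choose coefficients $c_j$, not all zero, with $\sum_jc_j\mathbb O_i^{\otimes k}\delta_{s^j}=0$. Then
$$\Big\|\sum_jc_jQ_j\Big\|\ge\sum_j|c_j|\big(2Q_j(F_j)-1\big)>(1-\gamma)\sum_j|c_j|.$$
This contradicts (4) for the constant rule $a$.

*Step 2.* Mark transitions at random so that, given $(s_i,a_i)$, the law of $s_{i+1}$ restricted to the marked event is $\mathbb T_i(\cdot|s_i,a_i)\wedge\chi_{i,a_i}$. Regard the draw of $s_1$ as transition $0$, always marked, with $\chi=d_0$. Let $I=\{\max(0,h-\ell_0),\dots,h-1\}$. The probability that no transition in $I$ is marked is at most $(1-\gamma/4)^{\ell_0}\le\eta/2$.

Let $p(x)$ be the product, over $i\in I\setminus\{0\}$, of the conditional probability of $y_i$ given the preceding record. These symbols have at most $Y^{\ell_0}$ joint values. So $p(x)\ge\eta/(2Y^{\ell_0})$ except with probability $\eta/2$.

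Bayes' rule and the bound $K^{y,a}\le\mathbb T_{\cdot,a}$ give, for $i\in I$,
$$\Pr(s_h\in\cdot\,,\ i\text{ is marked}\mid x)\le\frac{\mathbb T_{h-1,a_{h-1}}\cdots\mathbb T_{i+1,a_{i+1}}\chi_{i,a_i}}{p(x)}.$$
Let $\bar\mu$ be $2Y^{\ell_0}/\eta$ times the sum of the numerators over all $i\in I$ and all action sequences. Its mass is at most $C$. When $p(x)\ge\eta/(2Y^{\ell_0})$, the quantity $\|(b_x-\bar\mu)_+\|$ is at most the conditional probability of no mark. Taking expectations proves the claim. ∎

### C.4 Estimation and Planning

Fix a pool. For $1\le j<J$, let $\nu_j$ be the state law at the start of the tail of block $j$ under a uniformly chosen member. Then $q_j(u)=P_{\nu_j}(u)$. For $j=0$ the tail is empty, $\nu_0=d_0$ and $q_0=1$.

Say that a row *represents* a belief $b$ if its law for the block is within total variation $\xi$ of $P_b$ under every deterministic policy.

**Lemma C.4 (Estimation).** *Using $\mathrm{poly}((YA)^L,H,T,1/\xi)\log(2/\delta)$ episodes and operations, one can construct $\widehat q$ and a block model such that, with probability at least $1-\delta/T$:*

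1. *$|\widehat q_j(u)-q_j(u)|\le\xi$ for all $j,u$;*
2. *every row represents some belief;*
3. *row $u$ of block $j+1$ represents $\nu_j^u$ whenever $q_j(u)\ge\xi$.*

*Proof.* For each $j$, run a random member of the pool up to the tail of block $j$ and then play uniformly. For $j=0$, play uniformly from the start. Consider a record $w$ of length less than $2L$ beginning there, followed by a symbol $y$. Its empirical frequency times $A^{|w|}$ is an unbiased estimate of $P_{\nu_j}(w)\Pr(y\mid w)$. By Hoeffding's inequality and a union bound, the stated budget makes all these estimates accurate to $\xi'=\xi^2/(4LY^L)$.

Summing over $y$ gives $\widehat q_j(u)$, with error at most $Y\xi'\le\xi/4$. Normalizing over $y$ gives the next-symbol laws that form the rows. By Lemma A.1, the total variation error of the law following $w$, multiplied by $P_{\nu_j}(w)$, is at most $Y\xi'$.

Sum these errors over the prefixes of a block that are compatible with a given policy. This shows that row $u$ has error at most $LY^L\xi'/q_j(u)$ relative to $P_{\nu_j^u}$. The error is at most $\xi$ whenever $q_j(u)\ge\xi/4$.

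Keep the rows with $\widehat q_j(u)\ge\xi/2$, and overwrite every other row with a copy of a kept row. Kept rows have $q_j(u)\ge\xi/4$. Every row with $q_j(u)\ge\xi$ is kept, and one exists because $\max_uq_j(u)\ge Y^{-m}\ge\xi$. ∎

Property 2 allows us to plan even while the model is still inaccurate.

**Lemma C.5 (Planning).** *Suppose every row represents some belief. Let the reward of block $j$ be a known nonnegative function of $u_{j-1}$ and the block's record, with total reward at most $H$. In time $\mathrm{poly}\big(((YA)^LD/\zeta)^D\big)$ one can compute a deterministic policy and a number $\widetilde V$ such that both the optimal value in the model and the value of this policy are within $\eta$ of $\widetilde V$.*

*Proof.* Fix a block. For an online record $w$ of the block, let $M_w(u',u)$ be the probability, under row $u$ and the actions of $w$, of online part $w$ and tail $u'$. Given a distribution $\beta$ on the preceding tail, $w$ has probability $\|M_w\beta\|$. The posterior on the new tail is $M_w\beta/\|M_w\beta\|$.

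*The net.* Put $N_0=\lceil16DO^L/\zeta\rceil$. Let $\mathcal N$ consist of the posteriors, over all $w$, of those $\beta$ that have at most $D$ nonzero entries, all multiples of $1/N_0$. Then $|\mathcal N|\le(OA)^L(n(N_0+1))^D$. We claim that, for every $\beta$ and $\sigma$,
$$\sum_{w\sim\sigma}\|M_w\beta\|\cdot\mathrm{dist}\Big(\frac{M_w\beta}{\|M_w\beta\|},\mathcal N\Big)\le\zeta,\tag{7}$$
with distances in $\ell_1$.

Let row $u$ represent $b_u$, and let $M_w^\circ$ be the matrix built from the exact laws $P_{b_u}$. Corresponding columns of $M_w$ and $M_w^\circ$ differ by at most $2\xi$. Split $w=(w_1,w_2)$ after $\ell$ steps. For any signed vector $\beta_0$, the vector $M_w^\circ\beta_0$ is obtained by running the last $m$ steps from the signed measure $\sum_u\beta_0(u)K^{w_1}b_u$. Hence, for fixed $w_1$,
$$\sum_{w_2:\,w\sim\sigma}\|M_w^\circ\beta_0\|\le\Big\|\sum_u\beta_0(u)K^{w_1}b_u\Big\|.\tag{8}$$

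By Lemma C.2, each $K^{w_1}b_u$ is within $\Delta_{w_1}$ of a vector $v_u$ in a common space of dimension at most $D-1$. Carathéodory's theorem gives a distribution $\beta'$, depending on $w_1$ and supported on at most $D$ points, with $\sum_u\beta'(u)v_u=\sum_u\beta(u)v_u$. For $\beta_0=\beta-\beta'$, the right side of (8) is at most $2\Delta_{w_1}$.

Round $\beta'$ to a grid distribution $\beta''$ on the same points, with $\|\beta'-\beta''\|\le2D/N_0$. Then
$$\sum_{w\sim\sigma}\|M_w(\beta-\beta'')\|\le\frac\zeta4+O^L\Big(4\xi+\frac{2D}{N_0}\Big)\le\frac\zeta2.$$
Lemma A.1 now gives (7).

*The dynamic program.* Work backward over the blocks, rounding each posterior to its nearest net point. At each net point, optimize the actions within the next block by backward induction over its $(OA)^L$ online records. Let $\widetilde V$ be the resulting initial value. The policy stores the current net point and the online record of the current block.

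The value of any continuation policy is linear in $\beta$ with coefficients in $[0,H]$. So it is $H$-Lipschitz, and so is the optimal value. By (7), each block adds at most $H\zeta$ to the gap between the computed value and either of these values. The total is at most $JH\zeta\le\eta$. ∎

### C.5 Proof of Theorem 6

With probability at least $1-\delta$, Lemma C.4 succeeds in every round. Assume this. Fix a round $t\le T$ and a deterministic policy $\pi$. Let $e(\pi)$ be its expected number of surprising blocks in the model.

**Step 1: the model is accurate until a surprise.** Couple the runs of $\pi$ in the POMDP and in the model. While they agree, maximally couple the first $\ell$ steps of a block, and then maximally couple its tail. By Lemma A.1, the chance of separating within a block is at most three times the total variation distance between its two conditional laws. For block $1$ this is at most $3\xi\le\eta$.

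Let $x$ be the record before the tail of block $j$. The probability that the runs agree through block $j$ with record $(x,u)$ is at most
$$\Pr{}^\pi(x)\,\min\{P_{b_x}(u),\widehat P(u|x)\}.$$
If the block is not surprising, then $\widehat P(u|x)\le(T/\eta)(q_j(u)+2\xi)$.

Among such records, the tails with $q_j(u)<\xi$ contribute probability at most $3T\xi Y^m/\eta$. For the other tails, the minimum above is at most $\sqrt{(3T/\eta)P_{b_x}(u)q_j(u)}$. For them, the next block separates with probability at most $3\,\mathrm{TV}(b_x^u,\nu_j^u)+3\xi$.

By Lemma C.1, the probability that the runs first separate in block $j+1$, with block $j$ not surprising, is therefore at most
$$3\sqrt{3T/\eta}\;e^{-\gamma^2m/576}+3\xi+3T\xi Y^m/\eta\le\eta.\tag{9}$$

Let $p_j$ be the probability that the runs agree through block $j$ and that block is surprising. Summing (9) over the blocks gives
$$\mathrm{TV}(\Pr{}^\pi,\widehat P^\pi)\le H\eta+\sum_jp_j\le H\eta+e(\pi).\tag{10}$$
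At the model's first surprising block, the runs either still agree or have separated with no earlier surprise. Hence
$$e(\pi)/H\le\widehat P^\pi(\text{some block is surprising})\le H\eta+\sum_jp_j.\tag{11}$$

**Step 2: surprises increase coverage.** Let $\bar\mu_j$ be the envelope of Lemma C.3 at the start of the tail of block $j$. Define
$$\Psi=\sum_{1\le j<J}\|t\nu_j\wedge\bar\mu_j\|\in[0,HC].$$
Let $d_j=\mathbb E\,b_x$ be the state law of $\pi$ at that step. Adding $\pi$ to the pool replaces $t\nu_j$ by $t\nu_j+d_j$. It therefore raises the $j$-th term of $\Psi$ by
$$g_j=\|d_j\wedge(\bar\mu_j-t\nu_j)_+\|\ge\mathbb E\,\|b_x\wedge(\bar\mu_j-t\nu_j)_+\|,$$
where the inequality is concavity of the minimum. As measures,
$$b_x\le(b_x-\bar\mu_j)_++\big(b_x\wedge(\bar\mu_j-t\nu_j)_+\big)+t\nu_j.$$

Apply the positive linear map $b\mapsto P_b(u)$, sum over the surprising tails compatible with $\pi$, and average over $x$. The first two terms contribute at most $\eta$ and $g_j$. By (2), a surprising tail has $tq_j(u)\le\eta\widehat P(u|x)$, so the third contributes at most $\eta$. Thus
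$$p_j\le g_j+2\eta.\tag{12}$$

**Step 3: termination.** If the algorithm does not stop in round $t$, Lemma C.5 shows that the added policy has $e(\pi)\ge4H^2\eta$. By (11) and (12), $\Psi$ rises by at least $H\eta$. This can happen at most $C/\eta$ times, so the algorithm stops within $T$ rounds.

**Step 4: optimality.** When it stops, every policy has $e(\pi)\le6H^2\eta$. By (10), the model evaluates every deterministic policy to within $7H^3\eta$. Some deterministic policy is optimal. The returned policy therefore has suboptimality at most $14H^3\eta+2\eta\le\varepsilon$.

**Step 5: cost.** Put $\Lambda=\log(YA)$. The parameter choices give
$$\log T\lesssim\gamma^{-1}\Lambda\log\tfrac H\varepsilon,\qquad m\lesssim\gamma^{-3}\Lambda\log\tfrac H\varepsilon,\qquad L\lesssim D^3\gamma^{-5}\Lambda^2\log\tfrac H\varepsilon.$$
By Lemmas C.4 and C.5, the total cost is at most $\log(2/\delta)$ times an absolute power of $e^{DL\Lambda}$. This is the stated bound. ∎

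## Appendix D. Proofs for Section 5

### D.1 Proof of Theorem 8

We use two classical results.

- **Newman–Shapiro [21].** There is an absolute constant $C_0$ such that every $\lambda$-Lipschitz function on the unit sphere of $\mathbb R^d$ is uniformly within $C_0\lambda d/N$ of a polynomial of degree at most $N$.
- **Rogers–Shephard [23].** Every convex body $B\subset\mathbb R^d$ satisfies $\mathrm{vol}(B-B)\le\binom{2d}{d}\mathrm{vol}(B)\le4^d\,\mathrm{vol}(B)$.

**(b)** Write $p_s=\mathbb O(\cdot|s)$ and take $k=\lceil4C_0O/\alpha\rceil$. Suppose $\mu f-\mu'f\ge1-c_0/8$. Let $E_+=\{f>1-c_0/2\}$ and $E_-=\{f<c_0/2\}$. Markov's inequality gives $\mu(E_+^c)+\mu'(E_-^c)\le1/4$.

For $s\in E_+$ and $s'\in E_-$, distinguishability gives $\|p_s-p_{s'}\|\ge\alpha$. By Cauchy–Schwarz, $|\sqrt{p_s}-\sqrt{p_{s'}}|\ge\alpha/2$. On the unit sphere of $\mathbb R^O$, define
$$\psi(z)=\min\Big\{1,\ \frac2\alpha\inf_{s'\in E_-}\big|(|z_o|)_{o}-\sqrt{p_{s'}}\big|\Big\}.$$
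This function is $(2/\alpha)$-Lipschitz and even in each coordinate. The mean of $\psi(\sqrt{p_s})$ under $\mu$ exceeds its mean under $\mu'$ by at least $3/4$.

By Newman–Shapiro, some polynomial of degree at most $2k$ is within $1/4$ of $\psi$. Average it over all coordinate sign changes. The result is a polynomial $Q$ of degree at most $k$ in $p=(z_o^2)_o$, bounded by $5/4$ on the simplex. The means of $Q(p_s)$ under $\mu$ and $\mu'$ differ by at least $1/4$.

Homogenizing with $\sum_op_o=1$ gives $Q(p)=p^{\otimes k}\phi$ for a function $\phi$ on $\mathcal O^k$. By equivalence of norms in finite dimension, we may take $\sup|\phi|\le C_1$, with $C_1$ depending only on $k$ and $O$. Thus $\mathrm{TV}(\mathbb O^{\otimes k}\mu,\mathbb O^{\otimes k}\mu')\ge1/(8C_1)$. It follows that
$$\Gamma_k\ge\min\{c_0/8,\ 1/(8C_1)\}>0.$$

**(a)** One direction follows from (b). Conversely, suppose the pair is not $\alpha$-distinguishable for any $\alpha$. For each $\tau\in(0,1)$ there are then $s,s',f$ with $\|p_s-p_{s'}\|<\tau$ and $f(s)-f(s')>1-\tau$. Point masses at $s$ and $s'$ give $\Gamma_k\le(k+1)\tau$. So $\Gamma_k=0$ for every $k$.

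**(c)** Put $d=O-1$ and let $B$ be the probability simplex. Let $\mathcal S$ be a maximal $\alpha$-separated subset of $B$ in $\ell_1$. Let each state emit the distribution it names, and let $\mathcal F$ be unrestricted. This pair is $\alpha$-distinguishable.

The $\ell_1$ balls of radius $\alpha$ around the points of $\mathcal S$ cover $B$. Within the affine hull of $B$, each is a translate of $(\alpha/2)(B-B)$. Rogers–Shephard gives $|\mathcal S|\ge(2\alpha)^{-d}$.

For $k=\lfloor d/(12\alpha)\rfloor\ge1$, the vectors $p_s^{\otimes k}$ span a space of dimension at most
$$\binom{k+d}{d}\le\Big(\frac{e(k+d)}d\Big)^d\le\Big(\frac e{6\alpha}\Big)^d<(2\alpha)^{-d}.$$
They therefore have a nontrivial linear dependence, whose coefficients sum to zero. Its normalized positive and negative parts $\mu,\mu'$ have disjoint supports and satisfy $\mathbb O^{\otimes k}\mu=\mathbb O^{\otimes k}\mu'$. Taking $f$ to be the indicator of the support of $\mu$ gives $\Gamma_k=0$. ∎

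### D.2 Proof of Proposition 9

By Arzelà–Ascoli and weak compactness, the infimum defining $\Gamma_k$ is attained. So $\Gamma_k=0$ exactly when there are $\mu,\mu'$ that agree on the first $k$ moments of $p$, together with some $f\in\mathcal F$ equal to $1$ on the support of $\mu$ and $0$ on the support of $\mu'$.

Suppose such a triple exists and $k\ge\lfloor\lambda\rfloor$. The two supports are at distance at least $1/\lambda$, so they alternate at most $\lfloor\lambda\rfloor$ times along $[0,1]$. Take a polynomial in $p$ with one root in each alternation gap. It has degree at most $k$ and is strictly positive on one support and strictly negative on the other. This contradicts the equality of moments.

Now suppose $k+1\le\lambda$. Put $s_i=i/(k+1)$ for $0\le i\le k+1$. The divided-difference weights
$$c_i=\prod_{j\ne i}\big(p(s_i)-p(s_j)\big)^{-1}$$
alternate in sign and annihilate every polynomial in $p$ of degree at most $k$. Let $\mu,\mu'$ be their normalized positive and negative parts. The piecewise linear function with $f(s_i)=\mathbf 1\{c_i>0\}$ is $(k+1)$-Lipschitz, so it lies in $\mathcal F$. Hence $\Gamma_k=0$. ∎
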